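\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,bm}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\x}{\bm{x}}
\newcommand{\X}{\bm{X}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Eb}{\mathbb{E}}

\begin{document}

\title{A Short Proof of Safe Exit Probability Bounds\\
for Continuous-time Stochastic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of Xue's lower bounds on the probability that a controlled stochastic differential equation (SDE) leaves the set $\{0<h<1\}$ through $\{h=1\}$, over a finite or an infinite time horizon. As in the original work, the generator satisfies $\Lg h\geq ah-b$ on this set, with constants $a>b\geq0$, and paths do not explode before leaving it. To begin, an affine change of $h$ removes $b$. Both bounds then follow from the expectation of one discounted random variable, without Gr\"onwall's inequality and without evaluating any integral. The argument is next applied to sets $\{g<1\}$ with $\Lg g\geq ag-b$ and $a>b$, where it recovers Xue's bounds and improves the finite-horizon one for $a<0$. Finally, two examples show that non-explosion cannot be omitted and that the first finite-horizon bound, when positive, is sharp.
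\end{abstract}

\section{Introduction}
\label{sec:intro}
A controller for a noisy system can seldom promise that a task will be completed, but it can often promise a probability of completion. For systems modeled by stochastic differential equations (SDEs), barrier functions certify such a probability through a pointwise inequality on the infinitesimal generator.

Much of the literature bounds from above the probability of entering an unsafe set. The certificates of \cite{prajna} do so over infinite horizons through Ville's inequality \cite{ville}. Finite horizons were treated in \cite{steinhardt,santoyo}, following Kushner \cite{kushner}. In this line of work it is standard to turn a drift inequality into a supermartingale by an integrating factor; see \cite{kushner,feng,cosner,liu}.

Lower bounds on the probability of safely reaching a target were obtained for infinite horizons in \cite{xzf,xuecontrol}. Subsequently, Xue \cite[Theorem~1]{xueexit} showed that the condition $\Lg h\geq ah-b$, with $a>b\geq0$, yields explicit lower bounds for both finite and infinite horizons. That proof extends the condition to the boundary, using the generator of a stopped process and an indicator term. It then applies the integral form of Gr\"onwall's inequality and estimates the resulting single and double integrals with a monotonicity lemma. The stopped process and this lemma also underlie the extensions in \cite{xueframework,refined}, and \cite{xueconverse} obtains its infinite-horizon bound by quoting \cite{refined}.

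The argument closest to ours is due to Xue and Ong \cite[Theorem~2]{occupation} and concerns occupation times in a bounded domain. They discount a barrier function exponentially and split its expectation between success and failure. The constant term of the drift inequality is carried along as a loss proportional to the horizon, so that their estimate becomes vacuous for long horizons unless this term is zero. Discounting is also used in \cite{xueconverse}, to represent the solution of a Dirichlet problem.

In this paper, we remove the constant term before discounting. The function $v=(ah-b)/(a-b)$ satisfies $\Lg v\geq av$, and the split between success and failure gives
\begin{equation}
\label{eq:key}
v(\x_0)\leq \Pb_T+e^{-aT}(1-\Pb_T),
\end{equation}
where $\Pb_T$ is the probability of a safe exit by time $T$. Solved for $\Pb_T$, this is exactly the bound of \cite{xueexit}.

The main contribution is this proof. Its tools, It\^o's formula and Fatou's lemma, are classical, and the theorem is Xue's. The boundary generator, the indicator term, the monotonicity lemma, Gr\"onwall's inequality and the iterated integrals all disappear. The setting is that of \cite{xueexit}: coefficients are locally Lipschitz, the set may be unbounded, the noise may be degenerate, and paths do not explode before they exit. The last property is asserted in passing in \cite{xueexit}. We state it as an assumption, because the theorem is false without it. Under the same assumption we also prove all cases of \cite[Theorem~2]{xueexit} from one inequality, which is stronger when $a<0$.

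Section~\ref{sec:pre} describes the system and the two exit problems. Section~\ref{sec:bounds} contains the proofs. Section~\ref{sec:ex} examines the non-explosion assumption and the sharpness of \eqref{eq:key} through two examples, and Section~\ref{sec:con} concludes.

We write $\overline{\mathcal{A}}$ for the closure of a set $\mathcal{A}$, $\partial\mathcal{A}$ for its boundary, and $s\wedge t$ for $\min\{s,t\}$. The horizon $T$ is always a positive real number.

\section{Preliminaries}
\label{sec:pre}
This section recalls the setting of \cite{xueexit}.

Let $\bm{W}$ be a $k$-dimensional Wiener process, and let the state $\X_t\in\mathbb{R}^n$ obey
\begin{equation}
\label{eq:sde}
d\X_t=\big(\bm{f}_1(\X_t)+\bm{f}_2(\X_t)\bm{u}(\X_t)\big)dt+\bm{\sigma}(\X_t)d\bm{W}_t,
\end{equation}
with $\bm{f}_1$, $\bm{f}_2$ and $\bm{\sigma}$ locally Lipschitz. The initial state $\x_0$ lies in an open set $\Cs$, called the uncomfortable set, which is contained in a safe set $\mathcal{S}$. The controller $\bm{u}$ is a locally Lipschitz map from $\overline{\Cs}$ to an input set $\mathcal{U}\subseteq\mathbb{R}^m$. We extend it to a locally Lipschitz map $\mathbb{R}^n\to\mathbb{R}^m$; nothing below depends on the extension. Then \eqref{eq:sde} has a unique strong solution up to an explosion time $\zeta\in(0,\infty]$.

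\begin{definition}
The infinitesimal generator of \eqref{eq:sde} acts on twice continuously differentiable functions by
\[
\Lg v=\frac{\partial v}{\partial\x}(\bm{f}_1+\bm{f}_2\bm{u})
+\frac12\mathrm{tr}\Big(\bm{\sigma}^{\top}\frac{\partial^2v}{\partial\x^2}\bm{\sigma}\Big).
\]
\end{definition}

Let $\tau=\inf\{t\in[0,\zeta)\mid\X_t\notin\Cs\}$, with $\inf\emptyset=\infty$. Paths are continuous, so $\X_\tau\in\partial\Cs$ whenever $\tau<\infty$.

\begin{assumption}
\label{as}
Paths do not explode before leaving $\Cs$: almost surely, $\zeta=\infty$ or $\tau<\zeta$.
\end{assumption}

Thus $\X_{t\wedge\tau}$ is defined and lies in $\overline{\Cs}$ for all $t\geq0$. This is the premise on which \cite[Section~III-A]{xueexit} defines its stopped process. It holds automatically if $\Cs$ is bounded, or if the closed-loop coefficients grow at most linearly.

In the first problem only part of $\partial\Cs$ is a safe exit. In the second, all of it is.

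\begin{definition}[Problem I]
Let $h:\mathbb{R}^n\to\mathbb{R}$ be twice continuously differentiable, $\mathcal{S}=\{h>0\}$ and $\Cs=\{0<h<1\}$. Bound from below
\begin{align*}
\Pb_T&=\Pb\big(\tau\leq T,\ h(\X_\tau)=1\big),\\
\Pb_\infty&=\Pb\big(\tau<\infty,\ h(\X_\tau)=1\big).
\end{align*}
\end{definition}

\begin{definition}[Problem II]
Let $g:\mathbb{R}^n\to\mathbb{R}$ be twice continuously differentiable and $\Cs=\{g<1\}$, with $\partial\Cs\cap\partial\mathcal{S}=\emptyset$. Bound from below $\Pb_T=\Pb(\tau\leq T)$ and $\Pb_\infty=\Pb(\tau<\infty)$.
\end{definition}

These are the probabilities of \cite{xueexit}, since a path lies in $\Cs$ on $[0,t)$ and outside $\Cs$ at time $t$ exactly when $t=\tau$.

\section{Exit Probability Bounds}
\label{sec:bounds}
In this section, we prove the main theorem of \cite{xueexit} in Subsection~\ref{sec:one} and its counterpart for Problem II in Subsection~\ref{sec:two}.

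\subsection{Safe Exit Conditions for Problem I}
\label{sec:one}
All the stochastic calculus we need is the following standard form of Dynkin's inequality (compare \cite[Lemma~5.1]{khasminskii} for bounded domains). We include its proof because $\Cs$ may be unbounded.

\begin{lemma}
\label{lem}
Let Assumption~\ref{as} hold and put $\theta=T\wedge\tau$. If $V(t,\x)$ is twice continuously differentiable, is bounded above on $[0,T]\times\overline{\Cs}$, and satisfies $\partial_tV+\Lg V\geq0$ on $[0,T]\times\Cs$, then
\[
V(0,\x_0)\leq\Eb[V(\theta,\X_\theta)].
\]
\end{lemma}
\begin{proof}
By It\^o's formula \cite{ks}, for $t\leq T$,
\[
V(t\wedge\tau,\X_{t\wedge\tau})\geq V(0,\x_0)+M_t,
\]
where $M$ is a continuous local martingale with $M_0=0$. Hence $M$ is bounded above by a constant on $[0,T]$, and Fatou's lemma along a localizing sequence gives $\Eb[M_T]\geq0$. Take expectations at $t=T$.
\end{proof}

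\begin{theorem}[Xue \cite{xueexit}]
\label{thm:one}
In Problem I, let Assumption~\ref{as} hold, and suppose that for some constants $a>b\geq0$,
\begin{equation}
\label{eq:cond1}
\Lg h(\x)\geq ah(\x)-b,\quad\forall\x\in\Cs.
\end{equation}
Then
\[
\Pb_T\geq\max\Big\{0,\frac{e^{aT}(h(\x_0)-\frac ba)+\frac ba-1}{(1-\frac ba)(e^{aT}-1)}\Big\}
\]
and
\[
\Pb_\infty\geq\max\Big\{0,\frac{h(\x_0)-\frac ba}{1-\frac ba}\Big\}.
\]
\end{theorem}
\begin{proof}
Put $v=(h-\frac ba)/(1-\frac ba)$. Then $\Lg v\geq av$ on $\Cs$, $v\leq1$ on $\overline{\Cs}$, and $v\leq0$ where $h=0$. Lemma~\ref{lem} with $V=e^{-at}v$ gives $v(\x_0)\leq\Eb[Z]$, where $Z=e^{-a\theta}v(\X_\theta)\leq1$.

If there is no safe exit by time $T$, then $\theta=T$ or $h(\X_\theta)=0$, and in either case $Z\leq e^{-aT}$. Therefore
\[
v(\x_0)\leq\Pb_T+e^{-aT}(1-\Pb_T),
\]
that is, $\Pb_T\geq(e^{aT}v(\x_0)-1)/(e^{aT}-1)$. This is the first bound. Since $\Pb_\infty\geq\Pb_T$, letting $T\to\infty$ gives the second.
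\end{proof}

\begin{remark}
The proof uses only that $\Lg v\geq av$ with $a>0$, that $v\leq1$, and that $v\leq0$ on the unsafe part of the boundary. It therefore also proves the reach-avoid bound of \cite[Corollary~1]{refined}: in the notation used there, take $\Cs=\mathcal{X}\setminus\mathcal{X}_r$, $a=\alpha$, and the function $(\alpha v+\beta)/(\alpha+\beta)$.
\end{remark}

\subsection{Safe Exit Conditions for Problem II}
\label{sec:two}
In Problem II the constants $a$ and $b$ may have either sign. For $a>0$ the preceding proof applies unchanged, with $g$ in place of $h$ and no unsafe boundary. To cover every sign at once, we absorb the constant term into a function of time, as is done for upper bounds in \cite{kushner,cosner,liu}.

\begin{theorem}
\label{thm:two}
In Problem II, let Assumption~\ref{as} hold, and suppose that for some real constants $a>b$,
\begin{equation}
\label{eq:cond2}
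\Lg g(\x)\geq ag(\x)-b,\quad\forall\x\in\Cs.
\end{equation}
Then, with $q(t)=(a-b)\int_0^te^{-as}ds$,
\begin{equation}
\label{eq:unified}
\Pb_T\geq1-\frac{1-g(\x_0)}{q(T)}.
\end{equation}
In particular, the conclusions of \cite[Theorem~2]{xueexit} hold:
\begin{enumerate}
\item if $a>0$, both bounds of Theorem~\ref{thm:one} hold with $g$ in place of $h$;
\item if $a\leq0$, then $\Pb_T\geq\max\{0,1-\frac{g(\x_0)-1}{(b-a)T}\}$ and $\Pb_\infty=1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $V=e^{-at}(g-1)-q(t)$. Then $V\leq-q(t)\leq0$ on $\overline{\Cs}$, and on $\Cs$,
\[
\partial_tV+\Lg V=e^{-at}(\Lg g-ag+b)\geq0.
\]
Since $\theta=T$ when $\tau>T$, Lemma~\ref{lem} gives
\[
g(\x_0)-1\leq-\Eb[q(\theta)]\leq-q(T)(1-\Pb_T),
\]
which is \eqref{eq:unified}. For 1), substitute $q(T)=(1-\frac ba)(1-e^{-aT})$. For 2), use $q(T)\geq(a-b)T$. In both cases the statement about $\Pb_\infty$ follows as $T\to\infty$.
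\end{proof}

When $a<0$, inequality \eqref{eq:unified} reads
\[
1-\Pb_T\leq\frac{|a|\,(1-g(\x_0))}{(a-b)(e^{|a|T}-1)}.
\]
This bound on the failure probability decays exponentially in $T$, whereas the one in 2) decays like $1/T$.

\section{Examples}
\label{sec:ex}
This section gives two examples, neither of which is needed for the proofs above. In both, $n=2$, $h(\x)=x_1$ and $\bm{f}_2=\bm{0}$.

\begin{example}[Assumption~\ref{as} cannot be omitted]
Let
\[
dx_1=x_1\,dt,\qquad dx_2=x_2^2\,dt,\qquad\x_0=(\tfrac12,2)^{\top}.
\]
Condition \eqref{eq:cond1} holds with $a=1$ and $b=0$. The solution $x_1(t)=e^t/2$, $x_2(t)=2/(1-2t)$ explodes at $\zeta=\frac12$, and until then $0<x_1<\sqrt{e}/2<1$. Hence $\Pb_\infty=0$, although the bound in Theorem~\ref{thm:one} equals $\frac12$. Taking $g(\x)=x_1$ and $\mathcal{S}=\{x_1<2\}$ shows the same for Theorem~\ref{thm:two}.
\end{example}

\begin{example}[Inequality \eqref{eq:key} is sharp]
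Fix $a>b\geq0$, $T$ and $h_0\in(0,1)$. Write $\ell(y)=(ay-b)/(a-b)$ and $v_0=\ell(h_0)$. Suppose that the finite-horizon bound of Theorem~\ref{thm:one} is positive for $h(\x_0)=h_0$, that is, $v_0>e^{-aT}$. For $\kappa>0$ and $0<r<e^{-aT}$, consider
\begin{align*}
dx_1&=(ax_1-b)\,dt+\kappa(x_1-x_2)\,dW,\\
dx_2&=(ax_2-b)\,dt,
\end{align*}
with $x_1(0)=h_0$ and $\ell(x_2(0))=r$. The coefficients are affine, so Assumption~\ref{as} holds, and \eqref{eq:cond1} holds with equality.

The processes $Y_i=e^{-at}\ell(x_i)$ satisfy $dY_2=0$ and $dY_1=\kappa(Y_1-Y_2)\,dW$. Thus
\[
Y_1(t)=r+(v_0-r)G_t,\qquad G_t=e^{\kappa W_t-\kappa^2t/2}.
\]
A safe exit at time $t$ requires $Y_1(t)=e^{-at}$. Fix $\delta\in(0,T)$ and separate exits in $[0,\delta]$ from exits in $[\delta,T]$ to get
\[
\begin{split}
\Pb_T\leq{}&\Pb\Big(\sup_{t\geq0}G_t\geq\frac{e^{-a\delta}-r}{v_0-r}\Big)\\
&+\Pb\Big(\sup_{t\geq\delta}G_t\geq\frac{e^{-aT}-r}{v_0-r}\Big).
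\end{split}
\]
Since $G$ is a continuous nonnegative martingale with $G_0=1$, Ville's inequality gives $\Pb(\sup_tG_t\geq\lambda)\leq1/\lambda$ for $\lambda>0$, which bounds the first term. By Brownian scaling, the supremum in the second term has the law of $\sup_{s\geq\kappa^2\delta}e^{W_s-s/2}$. This tends to zero almost surely as $\kappa\to\infty$, because $W_s/s\to0$. Consequently,
\[
\limsup_{\kappa\to\infty}\Pb_T\leq\frac{v_0-r}{e^{-a\delta}-r}.
\]
As $\delta\downarrow0$ and $r\uparrow e^{-aT}$, the right side tends to $(e^{aT}v_0-1)/(e^{aT}-1)$. Thus no larger function of $a$, $b$, $T$ and $h(\x_0)$ can replace the finite-horizon bound of Theorem~\ref{thm:one} where that bound is positive.
\end{example}

\section{Conclusion}
\label{sec:con}
This paper reproved the safe exit bounds of \cite{xueexit} for SDEs that do not explode before leaving the uncomfortable set. For Problem I, an affine normalization reduced the theorem to bounding one discounted random variable by $1$ on success and by $e^{-aT}$ on failure. The resulting finite-horizon bound was shown to be sharp whenever it is positive. For Problem II, a single function covered all signs of $a$ and gave exponential decay of the failure probability for $a<0$.

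The systems that approach the bound have degenerate noise of growing intensity. A natural question for future work is how far the bound can be raised when two-sided estimates on the diffusion coefficient are available.

\end{document}
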